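# Length Generalization via Universal Auxiliary Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A task is *$s$-sparse* if the answer on every input is fixed by $s$ anchor tokens. Awasthi, Gupta and Kumar (2025) proposed training on short random subsequences of long inputs that retain the anchors. They proved that error $\varepsilon$ at length $n$ then gives error $O(\varepsilon N/n)$ at length $N$. Their theorem covers one attention head with a nearly maximal margin, and the anchors must be supplied by hand. They left open the extension to deep models and the automatic discovery of auxiliary tasks.

We show that one choice of auxiliary task serves all $s$-sparse tasks at once. An explicit rule, which sees neither the task nor the model, extracts from any input a subsequence of bounded length that determines the answer. A model of any architecture that reads these subsequences and has error $\varepsilon$ on them has error $\varepsilon$ on the original inputs, whatever their length and distribution.

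If the anchors depend on $k$ token types, the subsequence has length $(s+k)^{O(\min(s,k))}$ and is computed in one pass. If they also depend on comparisons between tokens, its length is roughly doubly exponential in $s$, and still independent of the vocabulary. We prove nearly matching lower bounds in both cases. In contrast, the best architecture-independent guarantee from random subsequences is of order $\varepsilon (N/n)^s$.

## 1 Introduction

Transformers trained on short sequences often fail on long ones, even when the same simple algorithm solves both (Anil et al., 2022; Kazemnejad et al., 2023). Awasthi, Gupta and Kumar (2025) address this by changing which short sequences the model is trained on. They draw a long input, keep the few tokens that force its answer, and randomly thin out the rest. This gives large gains on sorting, copying and other synthetic tasks.

Their proof uses the fact that a single attention head computes a weighted average, so it does not apply to deep networks. Its error bound grows with the test length. The method also needs someone to mark the anchors in every long input, which requires knowing how to solve the task.

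The last requirement looks inherent, because different tasks depend on different tokens. We show that it is not. Every sequence has a bounded set of positions that serves as an anchor set for *every* $s$-sparse function simultaneously. Using this set also removes the other two limitations.

**Our results.**

1. We construct *universal anchors*. Start at either end of the input and repeatedly jump to the next or previous token of a chosen type. The tokens reachable in $2s^2$ jumps that use at most $2s$ types determine every $s$-sparse task (Theorem 3.1). With $k$ types there are $(s+k)^{O(\min(s,k))}$ such tokens. A model that reads only these tokens has the same error on long inputs as on its short auxiliary task. No margin or architectural assumption is needed.

2. We extend this to multi-token outputs (Theorem 3.4), and to tasks such as successor and associative recall, whose anchors depend on order or equality between tokens (Theorem 3.5). The training length remains independent of both the test length and the vocabulary size.

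3. We determine the best guarantee that the random restrictions of Awasthi et al. can give for a general model. For fixed $s$ it is $\Theta(\varepsilon(N/n)^s)$, already over two symbols (Theorem 4.1). Over the same alphabet, universal anchors lose nothing at training length $O(s^4)$.

4. We show that our constructions are close to optimal. Quadratically many jumps are needed. The exponent $\min(s,k)$ is right up to a constant when $s$ and $k$ are polynomially separated, and a double exponential is unavoidable once equality is allowed (Theorems 4.2 and 4.3).

For a general model, the same token selection must be applied at test time. Some such intervention is necessary, since an unrestricted model's behavior on short inputs does not constrain its behavior on long ones. For a transformer without positional encodings, the selection is a parameter-free attention mask. For top-$t$ attention the mask can be omitted (Proposition 3.6).

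Section 2 sets up the framework, Section 3 proves the generalization bounds and gives the training recipe, and Section 4 proves the lower bounds. Section 5 discusses limitations.

### 1.1 Related Work

**Empirical Work.** Training on short pieces that imitate long inputs is also used for context extension (Zhu et al., 2024). At inference time, Xiao et al. (2024) keep a few initial tokens and a recent window. Our rule behaves similarly on well-mixed inputs, but it also retains the neighborhoods of rare tokens.

**Theoretical Work.** Huang et al. (2025) prove length generalization in the limit. Golowich et al. (2025) treat an abstraction of an attention head under sparse planted correlations. Izzo et al. (2025) give quantitative bounds for one and two layers by simulating long inputs with short ones. Yang et al. (2026) show that no computable bound exists for general transformers, and give exponential bounds at fixed precision. Henry et al. (2026) handle fixed-precision transformers of any depth, with average-case guarantees for uniform and suitable nonuniform inputs. All of these restrict the model. We restrict the task, and allow every model and input distribution.

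**Logic on Words.** Anchor sets are the bounded cores of Sankaran et al. (2012). Their connection with $\Sigma_2\cap\Pi_2$, together with Pin and Weil (1997) and Thérien and Wilke (1998), essentially identifies sparse functions on a finite alphabet with two-variable logic. Our jump programs are the turtle programs of Schwentick et al. (2001), called rankers by Weis and Immerman (2009).

It follows from this literature that *some* bounded universal anchor set exists for everywhere-defined functions on a fixed alphabet. We add the optimal alphabet-independent number of jumps and nearly optimal lengths. We also handle partially defined tasks, approximate sparsity and unbounded vocabularies.

## 2 A Framework for Universal Auxiliary Tasks

Let $\Sigma$ be a vocabulary, possibly infinite, and let $\Gamma$ be a set of outputs. A *task* is a function $f:X\to\Gamma$ on a set $X\subseteq\Sigma^*$ of valid inputs. A *model* is any function $\mathcal M:\Sigma^*\to\Gamma$. For a set $S$ of positions, $x_S$ denotes the corresponding subsequence of $x$.

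### 2.1 Modeling Sparse Tasks

Locating the anchors usually takes less information than computing the answer from them. To express this, fix a *type map* $\tau:\Sigma\to[k]$ and a finite list of relations on $\Sigma$, such as equality or order.

Two sequences have the same *pattern* if they have the same length, the same type at each position, and each relation holds at the same tuples of positions. In the *typed setting* there are no relations. In the *plain setting* $\tau$ is moreover a bijection, so a pattern is just a sequence.

**Definition 2.1 (Anchor Sets).** A set $A$ of positions of $x$ is an *anchor set* for $g:\Sigma^*\to\Gamma$ if the following holds. For every $S\supseteq A$ and every $z$ with the pattern of $x_S$, we have $g(z)=g(z')$, where $z'$ consists of the tokens of $z$ in the places that $A$ occupies in $x_S$.

In particular, $g(x_S)=g(x_A)=g(x)$ for all $S\supseteq A$.

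**Definition 2.2 (Sparse Tasks).** A task $f:X\to\Gamma$ is *$s$-sparse* if it has an extension $g:\Sigma^*\to\Gamma$ for which every $x\in X$ has an anchor set of size at most $s$.

In the plain setting with $X=\Sigma^*$, this is the definition of Awasthi et al. A general domain $X$ covers formatted inputs, whose subsequences inherit a label without being valid inputs themselves. Here are three examples over an arbitrarily large vocabulary. Each returns a default value if the token sought does not exist.

- One step of their SLiM task adds the last token to the previous token of the same class. It is 2-sparse with two types.
- The successor task returns the smallest token exceeding the last one. It is 2-sparse with the order relation.
- Associative recall returns the token following the first occurrence of the last token. It is 3-sparse with equality.

### 2.2 Universal Anchors

Until Section 3.2 we work in the typed setting, with $s\ge1$ fixed.

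Give a sequence of length $N$ two *sentinel* positions, $0$ and $N+1$. The *lookup* $\mathrm{next}_c$ moves to the nearest position of type $c$ strictly to the right, or to $N+1$ if there is none. The lookup $\mathrm{prev}_c$ is symmetric. A *program* $\pi$ chooses a sentinel and performs a fixed list of lookups. We write $\pi(x)$ for its final position on $x$.

**Definition 2.3 (Universal Restriction).** A program is *admissible* if it has at most $2s^2$ lookups and mentions at most $2s$ distinct types. Let $U(x)$ be the set of non-sentinel positions $\pi(x)$ over all admissible $\pi$. The *universal restriction* of $x$ is $\rho(x)=x_{U(x)}$.

The sequence $\rho(x)$ carries no position indices or weights.

## 3 Length Generalization Bounds

Put $r=\min(k,2s)$ and
$$n(s,k)=\binom kr(4s^2+1)^r=(s+k)^{O(\min(s,k))}.$$

**Theorem 3.1 (Single-Token Generalization).** *Every $\rho(x)$ has length at most $n(s,k)$. For every $s$-sparse task $f:X\to\Gamma$, there is an auxiliary task $f^\circ$ such that*
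$$f(x)=f^\circ(\rho(x))\qquad\text{for all }x\in X.$$
*If $X=\Sigma^*$, one may take $f^\circ=f$. Consequently, for every model $\mathcal M$ and every distribution $\mathcal D$ on $X$,*
$$\Pr_{x\sim\mathcal D}[\mathcal M(\rho(x))\ne f(x)]=\Pr_{w\sim\rho(\mathcal D)}[\mathcal M(w)\ne f^\circ(w)].\tag{1}$$

The substance of the theorem is the existence of $f^\circ$. The restriction may discard the anchors that a person would have marked, but it never loses the answer.

We need three elementary properties of lookups, proved in Appendix A.

**Lemma 3.2 (Lookups).**

1. *If $U(x)\subseteq S$, every admissible program ends at corresponding positions of $x$ and $x_S$. In particular, $\rho(x_S)=\rho(x)$.*
2. *$|U(x)|\le n(s,k)$.*
3. *$\rho(xa)=\rho(\rho(x)a)$ for every token $a$.*

Say that $z$ is a *reduction* of $(x,A)$ if it can be obtained from $x$ by deleting tokens outside $A$ and replacing tokens outside $A$ by tokens of the same type. The main step is the following statement, which mentions no task.

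**Theorem 3.3 (Amalgamation).** *Suppose $\rho(x)=\rho(y)$. For all sets $A$ and $B$ of at most $s$ positions in $x$ and $y$ respectively, $(x,A)$ and $(y,B)$ have a common reduction.*

*Proof.* Call the elements of $A$ and $B$ *marked*. We use only programs whose lookups mention types of marked tokens. There are at most $2s$ such types.

A *cut of cost at most $h$*, where $h\le2s^2$, is a pair $(\pi(x),\pi(y))$ for such a program with at most $h$ lookups. By Lemma 3.2(1), both coordinates correspond to the same position of $\rho(x)=\rho(y)$. Hence any two cuts are ordered the same way in $x$ and in $y$, and a non-sentinel cut holds the same token in both.

For cuts $P<Q$, the *window* $(P,Q)$ consists of the two factors of $x$ and $y$ strictly between them. Its *load* is the total number of marked positions in the two factors. It is *solvable* if the factors, with their marks, have a common reduction.

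*Claim. A window of load $\ell$ whose cuts have cost at most $2s^2-s\ell$ is solvable.*

The theorem is the case of the two sentinels, which have cost $0$ and enclose load at most $2s$. We prove the claim by induction on $\ell$. If $\ell=0$, the empty sequence is a common reduction.

Let $\ell\ge1$. Let $\alpha$ and $\beta$ be the sequences spelled by the marked tokens of the window in $x$ and in $y$. Walk right from $P$ following $\beta$, in both sequences:
$$P_0=P,\qquad P_j=\mathrm{next}_{\tau(\beta_j)}(P_{j-1})\quad(1\le j\le|\beta|).$$
These are cuts of cost at most $2s^2-s(\ell-1)$. In $y$, induction on $j$ shows that $P_j$ is at or before the marked token $\beta_j$. Therefore $P<P_1<\dots<P_{|\beta|}<Q$.

Suppose some interval $(P_{j-1},P_j]$ contains a mark of either sequence, and take the first such $j$. Then $(P_j,Q)$ has load less than $\ell$. So does $(P_{j-1},P_j)$, because it does not contain the marked token $\beta_j$. Both windows are solvable by induction. Concatenate their common reductions, with the token at $P_j$ between them. Since $(P,P_{j-1}]$ has no marks and can be deleted, this solves $(P,Q)$.

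Symmetrically, walk left from $Q$ following $\alpha$ from its last token to its first. If this walk reaches or passes a mark, the same argument solves the window.

It remains to treat the case where neither walk meets a mark. In $x$, the first walk supplies unmarked tokens with the types of $\beta$, all before $\alpha$. So $\beta\alpha$ is a reduction of the factor of $x$. In $y$, the second walk supplies unmarked tokens with the types of $\alpha$, all after $\beta$. So $\beta\alpha$ is also a reduction of the factor of $y$. ∎

*Proof of Theorem 3.1.* The length bound is Lemma 3.2(2). Let $g$ be the extension in Definition 2.2. Suppose $x,y\in X$ satisfy $\rho(x)=\rho(y)$, and let $A$ and $B$ be their anchor sets. For a common reduction $z$, Definition 2.1 gives
$$f(x)=g(x_A)=g(z)=g(y_B)=f(y).\tag{2}$$
Thus $f^\circ(\rho(x)):=f(x)$ is well defined, and (1) follows. If $X=\Sigma^*$, apply (2) with $y=\rho(x)$, using $\rho(\rho(x))=\rho(x)$. ∎

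The proof tolerates imperfect sparsity. Suppose $\Gamma$ is a metric space, such as a set of next-token distributions, and the equality in Definition 2.1 holds only up to distance $\eta$. Then (2) shows that $\rho(x)$ determines $f(x)$ up to $4\eta$, however long $x$ is. Likewise, if a task is sparse only on a set of probability $1-\delta$, some function of $\rho(x)$ predicts it with error at most $\delta$.

### 3.1 Extension to Multi-Token Outputs

For a generation task, let $X$ consist of the prefixes of correct transcripts at which a token must be produced. These include the input and any scratchpad. Let $f$ return the next token.

**Theorem 3.4 (Multi-Token Generalization).** *Suppose $f$ is $s$-sparse. Generation with $\mathcal M\circ\rho$ reproduces a transcript exactly if and only if $\mathcal M$ agrees with $f^\circ$ on the restrictions of all its prefixes in $X$. It stores at most $n(s,k)+1$ tokens, and uses $\mathrm{poly}(n(s,k))$ operations per token in addition to evaluating $\mathcal M$.*

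*Proof.* The first statement follows from Theorem 3.1 by considering the first incorrect token. By Lemma 3.2(3), we can update the restriction by appending the new token and restricting again. This takes one breadth-first search of depth $2s^2$ for each of the $\binom kr\le n(s,k)$ sets of $r$ types. ∎

This also explains the position tokens in the scratchpads of Awasthi et al. In the plain setting, two inputs with the same restriction generate the same continuation. Copying or reversing $N$ bits with an $s$-sparse scratchpad therefore requires $(k+1)^{n(s,k)}\ge2^N$. For fixed $s$, this forces a vocabulary of size $N^{\Omega(1)}$, whatever the format.

### 3.2 Extension to Relations Between Tokens

We now allow relations. A *marked pattern* is a pattern with a distinguished set of positions. Let $p$ be the number of marked patterns of length at most $2s$. This is bounded independently of $|\Sigma|$. With equality and a linear order, each position is described by a type, a rank and a mark, so $p\le(4sk+1)^{2s}$.

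**Theorem 3.5 (Relational Generalization).** *There is a task-independent rule $\rho$, selecting a subsequence of length at most $s2^p$, for which all other conclusions of Theorem 3.1 hold. For fixed $s$ and fixed relations, it is computable in polynomial time.*

*Proof.* For $|A|\le s$, define the *profile* of $A$ to be the set of patterns of $x_{A\cup C}$, with $A$ marked, as $C$ ranges over sets of at most $s$ positions. For each profile that occurs, choose the lexicographically first set having it. Let $\rho(x)$ be the subsequence on the union of the chosen sets. There are at most $2^p$ profiles, and they can be computed by listing all pairs $(A,C)$.

Let $x\in X$ have anchor set $A$ for the extension $g$, and let $A'$ be the chosen set with the same profile. For each $C$ with $|C|\le s$, the marked pattern of $(x_{A'\cup C},A')$ occurs in the profile of $A$. Definition 2.1 gives $g(x_{A'\cup C})=g(x_{A'})$. Taking $C=A$ identifies this common value as $f(x)$. Hence
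$$g(x_{A'\cup C})=f(x)\qquad\text{whenever }|C|\le s.\tag{3}$$

Suppose $y\in X$ and $\rho(x)=\rho(y)=w$. Obtain $B'$ from an anchor set of $y$ in the same way. Both $A'$ and $B'$ can be viewed as sets of positions of $w$. Applying (3) to $x$ and to $y$ yields
$$f(x)=g(w_{A'\cup B'})=f(y),$$
so $f^\circ$ is well defined. If $X=\Sigma^*$, take $C$ in (3) to be an anchor set of $w$. This gives $f(w)=f(x)$. ∎

### 3.3 A Training Recipe Without Anchor Annotations

1. *Restrict.* Draw long inputs and apply $\rho$. This needs a bound on $s$ and a choice of types and relations. In the plain setting, it needs only $s$.
2. *Label and train.* If the task is sparse on all sequences, label each restriction by its own answer, so that no long input is ever labeled. Otherwise, let it inherit the label of the long input.
3. *Predict.* Apply $\rho$ and run the model once. By (1), held-out error on the short examples is an unbiased estimate of the error on long inputs.

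**Typical lengths.** The bound $n(s,k)$ is a worst case. Suppose the tokens are i.i.d., each type has probability either $0$ or at least $\lambda$, and $q$ arbitrary tokens are inserted at fixed places. Appendix A shows that, in the typed setting,
$$\mathbb E|\rho(x)|\le q+4(q+1)s^2(1+\ln k)/\lambda.\tag{4}$$

**Omitting the mask.** In *top-$t$ attention*, each head aggregates its $t$ highest-scoring visible positions, with ties broken toward earlier positions.

**Proposition 3.6.** *In the plain setting, let $\mathcal M$ be a depth-$L$ causal transformer with top-$t$ attention and no positional encodings, read at its last position. Its weights, number of heads and position-wise maps are arbitrary. If $tL\le2s$, then $\mathcal M(x)=\mathcal M(\rho(x))$ for all $x$.*

The parameter $s$ can always be increased. So for these models, (1) describes the unmodified network run on the whole input.

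**Recognizing sparse tasks.** Sparsity follows from a much weaker leave-one-out condition. Call a position *pivotal* if deleting it alone changes the answer. Let $\sigma(N)$ be the largest number of pivotal positions in an input of length at most $N$.

**Proposition 3.7.** *In the plain setting, with $\Gamma$ finite, a function $f:\Sigma^*\to\Gamma$ is $s$-sparse for some $s$ if and only if $\sigma(N)\le\sqrt N-1$ for all sufficiently large $N$.*

Both propositions are proved in Appendix B.

## 4 Lower Bounds

### 4.1 Random Restrictions

We use the plain setting and the fixed-length version of the perturbation of Awasthi et al. Given $x$ of length $N$ and an anchor set $A$ of size $s$, the *$(N,n)$-perturbation* keeps $A$ and a uniformly random set of $n$ other positions. For $n\ge s$ and $N\ge n+s$, put
$$\kappa=\binom{N-s}{s}\Big/\binom ns=\Theta_s\big((N/n)^s\big).$$

**Theorem 4.1 (Optimal Loss for Random Restrictions).**

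1. *There is a decoder, which is given neither the task nor its anchors, that turns any model with error $\varepsilon$ on the $(N,n)$-perturbation of $\mathcal D_N$ into a predictor with error at most $2\kappa\varepsilon$ on $\mathcal D_N$.*
2. *For every $\varepsilon\le1/\kappa$, no such decoder guarantees error below $\kappa\varepsilon/2$, even over two symbols.*

*Proof.* (1) For a set $B$ of $s$ positions and a label $b$, let $e(B,b)$ be the fraction of $(n+s)$-sets $S\supseteq B$ with $\mathcal M(x_S)\ne b$. The decoder outputs the label of a minimizing pair $(B,b)$.

Suppose $b\ne f(x)$. The $(n+s)$-sets containing $A\cup B$ form at least a $1/\kappa$ fraction of those containing $A$, and the same fraction of those containing $B$. On each of them, $\mathcal M$ differs from $b$ or from $f(x)$. Thus
$$e(A,f(x))+e(B,b)\ge1/\kappa.$$
By minimality, $e(A,f(x))\ge1/(2\kappa)$. The expectation of $e(A,f(x))$ is $\varepsilon$, so Markov's inequality gives the bound.

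(2) Let $f_0\equiv0$, let $f_1$ indicate the presence of at least $s$ copies of $a$, and let $\mathcal M=f_1$. Draw $a^sb^{N-s}$ with probability $\kappa\varepsilon$, and $b^N$ otherwise. Use the first $s$ positions as anchors for $f_1$, and the last $s$ for $f_0$.

The model has perturbation error $0$ for $f_1$ and $\varepsilon$ for $f_0$. The decoder receives the same information in both cases, while the tasks disagree with probability $\kappa\varepsilon$. So it errs with probability at least $\kappa\varepsilon/2$ on one of them. ∎

For an unstructured vocabulary of size $N$, no other model-independent sampling rule improves the exponent. Let $x$ have $N$ distinct tokens. Fix any training distribution for $f_0$ on its subsequences of length at most $n+s$. By averaging, some $s$ tokens appear together with probability at most $((n+s)/N)^s$. The indicator that they all appear can replace $f_1$ above. Bounding the number of patterns is therefore essential in Section 3.

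### 4.2 Training Length with Token Types

Call a map $\rho':\Sigma^*\to\Sigma^{\le n}$ *lossless for sparsity $s$* if every $s$-sparse task is a function of $\rho'(x)$. We do not require $\rho'(x)$ to be a subsequence of $x$.

**Theorem 4.2.** *Let $s\ge2$, and consider the plain setting.*

1. *Over two symbols, keeping the positions reached by at most $\binom s2$ lookups is not lossless.*
2. *Over $k\ge3$ symbols, every lossless map has*
$$n\ge\binom{k+s-3}{s-1}\Big/\log_2(k+1).$$

For fixed $\delta>0$, the second bound is $(s+k)^{\Omega(\min(s,k))}$ when $\max(s,k)\ge\min(s,k)^{1+\delta}$ and $s+k$ is large.

*Proof.* (1) Put $h=\binom s2$, and let
$$x=(ab)^h a^s(ab)^h,\qquad y=(ab)^{2h}.$$
Let $g$ indicate the presence of $s$ consecutive copies of $a$. The central $a^s$ is an anchor set of $x$. Taking every $(s-1)$-th $b$ gives an anchor set of $y$ of size $s$. So $g$ restricted to $\{x,y\}$ is $s$-sparse and distinguishes them. But programs with at most $h$ lookups stay within the first or last $2h$ positions, where $x$ and $y$ agree. They select the same subsequence from both.

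(2) We use words considered by Masopust and Thomazo (2017). Let $W(0,t)$ and $W(j,0)$ be empty, and set
$$W(j,t)=W(j-1,t)\,c_j\,W(j,t-1).$$
By induction, $W(j,t)$ has $\binom{j+t}{t}$ prefixes, and each is the shortest prefix containing some word $u$ of length at most $t$ as a subsequence. Indeed, for a prefix $W(j-1,t)c_jv$, prepend $c_j$ to the word that works for $v$.

Take $W(k-2,s-1)$ and insert one of two new symbols after each of its $T=\binom{k+s-3}{s-1}$ prefixes. This gives $2^T$ inputs.

For $|u|\le s-1$, let $f_u(z)$ be the token following the shortest prefix of $z$ that contains $u$, with a default value if there is none. This function is $s$-sparse. The leftmost occurrence of $u$ and the following token form an anchor set, and in the default case the empty set does. The functions $f_u$ recover all $T$ inserted symbols. Hence $(k+1)^n\ge2^T$. ∎

### 4.3 Training Length with Equality

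**Theorem 4.3.** *Let $s\ge2$ and $T=2^{2^{s-2}}$. For a vocabulary with two types, $T$ tokens of each type, and the equality relation, every lossless map has $n\ge T/\log_2(2T+1)$.*

Together with Theorem 3.5, this places $\log\log n$ between $\Omega(s)$ and $O(s\log s)$ for the optimal vocabulary-independent length, for any fixed $k\ge2$.

*Proof.* Call three distinct points $u,v,w$ a *monotone triple* if $v-u$ and $w-v$ have the same sign in every coordinate. We recall a construction going back to de Bruijn (see Kruskal, 1953): there are $2^{2^{d-1}}$ points in $\mathbb R^d$, distinct in every coordinate, with no monotone triple.

For $d=1$, take two points. Given a set in dimension $d$, form the points $(Ku+v,\,Ku_1-v_1)$ for all $u,v$ in the set, with $K$ large. The difference of two new points has equal signs in its first and last coordinates exactly when their $u$-parts differ. So both steps of a monotone triple change $u$, or neither does. In either case we get a monotone triple in the old set, which is impossible.

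Take $d=s-1$ and append the negative of the first coordinate. We obtain $p_1,\dots,p_T\in\mathbb R^s$ with no monotone triple, and with no point below another in every coordinate.

Let $a_1,\dots,a_T$ have one type and $b_1,\dots,b_T$ the other. For $F\subseteq[T]$, let $x_F$ consist of $s$ segments. Segment $t$ lists the indices $i$ in increasing order of $p_i[t]$, writing $a_ib_i$ if $i\in F$ and $b_i$ otherwise.

Fix $i\in F\setminus G$. Let $A$ be the $s$ occurrences of $a_i$ in $x_F$, and $B$ the $s$ occurrences of $b_i$ in $x_G$. We claim that a subsequence of $x_F$ containing $A$ cannot have the same pattern as a subsequence of $x_G$ containing $B$.

Suppose it does. Then $A$ corresponds to all $s$ occurrences of some $a_j$ in $x_G$, and $j\ne i$ because $i\notin G$. Likewise, $B$ corresponds to all $s$ occurrences of some $b_l$ in $x_F$. Comparing the order of the $t$-th occurrences gives
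$$p_i[t]\le p_l[t]\iff p_j[t]\le p_i[t]\qquad\text{for every }t.$$
If $l=i$, then $p_j$ is below $p_i$ in every coordinate. If $l\ne i$, then $p_j,p_i,p_l$ is a monotone triple. Both are impossible, proving the claim.

Let $g(z)=1$ if $z$ has the pattern of a subsequence of $x_F$ containing $A$, and $g(z)=0$ otherwise. By the claim, $A$ and $B$ are anchor sets for $g$, and $g(x_F)\ne g(x_G)$. Thus some $s$-sparse task separates any two of the $2^T$ inputs $x_F$. A lossless map is injective on them, so $(2T+1)^n\ge2^T$. ∎

## 5 Conclusion

For sparse tasks, auxiliary examples need not be designed one task at a time. A single restriction rule preserves every answer, and it transfers any model's accuracy to arbitrary lengths without loss. The required training length depends on the sparsity and on what is needed to locate the anchors.

These results do not show that gradient descent fits the auxiliary task, and we have run no experiments. The worst-case lengths grow rapidly with $s$, and Section 4 shows that this is the price of task independence. Two quantitative questions remain. One is the optimal length when $k$ and $s$ are comparable. The other is whether Theorems 4.2(1) and 4.3, which use partially defined tasks, also hold for functions that are sparse on every sequence.

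## A Proof of Lemma 3.2 and Equation (4)

**Part (1).** Induct on the number of lookups. Every prefix of an admissible program is admissible, so each lookup ends at a sentinel or in $U(x)\subseteq S$. Its target therefore survives, and deletion cannot create a closer token of the requested type.

**Part (2).** Put $m=2s^2$. We show by induction on $j$ that, in a sequence with at most $j$ types, programs with at most $m$ lookups reach at most $(2m+1)^j-1$ non-sentinel positions.

The case $j=0$ is trivial. By induction, we may assume that exactly $j$ types occur. By discarding an initial part of a program, we may also assume that it never returns to a sentinel.

Use the arch factorization (Hébrard, 1991). Write the sequence as $w_1c_1w_2c_2\cdots$, where each *arch* $w_ic_i$ is the shortest next factor containing all $j$ types. A final block $w_i$ may remain. Each $w_i$ has at most $j-1$ types.

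After $i$ lookups from the left sentinel, a program has not passed $c_i$. It therefore ends in one of the first $m$ blocks or at one of the first $m$ separators. If it ends in $w_i$, consider the last lookup that entered $w_i$ from outside. That lookup has the same effect when started at the appropriate sentinel of $w_i$, and all later lookups stay inside $w_i$. So the induction hypothesis applies within the block.

Programs from the left thus reach at most $m(2m+1)^{j-1}$ positions. The same holds from the right, and
$$2m(2m+1)^{j-1}\le(2m+1)^j-1.$$

Finally, the types of an admissible program lie in one of $\binom kr$ sets of size $r$, and deleting tokens of other types does not affect it. Summing over these sets gives the bound.

**Part (3).** Let $N=|x|$. We claim that for each program $\pi$, the position $\min(\pi(xa),N+1)$ is reached in $x$ by a program with no more lookups and no new types. Induct on the length of $\pi$.

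- If it ends at or beyond $N+1$, use the right sentinel.
- If its last lookup starts and ends at positions at most $N$, use the same lookup in $x$.
- Otherwise its last lookup moves left from $N+1$ or $N+2$, and has the same effect from the right sentinel of $x$.

Hence $U(xa)\subseteq U(x)\cup\{N+1\}$. Apply part (1) to $xa$ with this set. ∎

**Equation (4).** A lookup for a type of probability $0$ ends at an inserted token or a sentinel. From each of these starting points, form arches in each available direction, using only the random tokens and the types of positive probability. Any $m$ subsequent lookups of those types stay within $m$ arches of the starting point.

There are $2(q+1)$ such directions. When $j$ types are still missing from an arch, the expected wait for a new one is at most $1/(j\lambda)$. So an arch has expected length at most $(1+\ln k)/\lambda$. Adding the $q$ inserted tokens gives (4). ∎

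## B Proofs of Propositions 3.6 and 3.7

*Proof of Proposition 3.6.* The argument parallels the analysis of fixed-precision transformers by Li and Cotterell (2025) and Henry et al. (2026). Let $R_\ell$ be the non-sentinel positions reached from the left sentinel by at most $t\ell$ rightward lookups. We prove two statements by induction on $\ell$.

- **(a)** Heads in layer $\ell$ select only positions in $R_\ell$.
- **(b)** If $i<i'$ hold the same token and $(i,i']\cap R_\ell=\emptyset$, their states after layer $\ell$ are equal.

Statement (b) holds for the embeddings, at $\ell=0$. Let $j\notin R_\ell$, and let $j_0$ be the last element of $R_{\ell-1}\cup\{0\}$ before $j$. The token $x_j$ occurs at least $t$ times strictly between $j_0$ and $j$, since otherwise $t$ further lookups would reach $j$. By (b) for $\ell-1$, these occurrences have the same state as $j$. They win ties against it, so $j$ is never selected. This proves (a).

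Two positions as in (b) have equal input states and see the same positions of $R_\ell$. Their outputs therefore agree, proving (b).

By (a), deleting positions outside $R_L$ changes no remaining state in any layer. Since $tL\le2s$, the set $U(x)$ contains $R_L$. It also contains the last position, which one leftward lookup reaches. ∎

*Proof of Proposition 3.7.* Every pivotal position belongs to every anchor set, so an $s$-sparse function has $\sigma(N)\le s$. We prove the converse in three steps.

*The function $\sigma$ is bounded.* Suppose not. For any $t$, take a shortest input $x$ with at least $t$ pivotal positions, and let $N=|x|\ge t$. Fix $t$ of these positions. Every position of $x$ is pivotal for $x$ or for one of the $t$ sequences obtained by deleting a fixed position. Otherwise, deleting it would give a shorter input with $t$ pivotal positions. Hence
$$N\le(t+1)\sigma(N)<(\sigma(N)+1)^2,$$
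which contradicts the hypothesis for large $t$. Write $\sigma_*$ for the bound.

*The function $f$ is recognized by a finite monoid.* Each function $w\mapsto f(uwv)$ has at most $\sigma_*$ pivotal positions on any input. Two such functions that agree up to length $2\sigma_*$ agree everywhere, because on a shortest disagreement every position is pivotal for one of them. (Gopalan et al. (2016) use this argument for bit flips.)

So there are finitely many such functions $g_1,\dots,g_h$. Equality of $\varphi(w)=(g_1(w),\dots,g_h(w))$ is a congruence. We may therefore view $\varphi$ as a morphism onto a finite monoid, and it determines $f$. It has at most $K=h\sigma_*$ pivotal positions on any input.

*This monoid yields anchors.* Let $e=\varphi(u)$ be idempotent, and put $V=\{w:e\varphi(w)e=e\}$. Suppose $w\in V$, and let $w'$ be $w$ with one token deleted. The word $(uwu)^{K+1}$ has image $e$, and in some copy of $w$ that deletion is not pivotal. Performing it shows that $e\varphi(w')e=e$.

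Thus $V$ is closed under deletion. It contains every power of $u$, and hence every word over the letters of $u$. In particular, the monoid satisfies
$$(abc)^\omega\, b\,(abc)^\omega=(abc)^\omega,$$
where $\omega$ denotes the idempotent power.

By Schützenberger (1976; see also Diekert et al., 2008), every language recognized by a finite monoid satisfying this identity is a finite union of sets
$$\Sigma_0^*a_1\Sigma_1^*\cdots a_j\Sigma_j^*,\qquad \Sigma_i\subseteq\Sigma.$$
Apply this to each level set of $f$. An input in one of these sets stays in it under all deletions that retain the displayed letters $a_1,\dots,a_j$. These letters form an anchor set of bounded size. ∎
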